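# How Large Must a Back-Pressure Guard Be? Lock-In and a Sharp Threshold in Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A back-pressure guarded policy uses a learned rule while the total queue length is at most $H$, and back-pressure otherwise. We show that the guard can remove the benefit of learning even when a good policy almost never reaches $H$. In heavily loaded networks with $N$ queues on a bounded number of routes, the optimal average cost is $O(N)$. For $H\le cN^2$, however, every guarded policy costs $\Omega(N^2)$ and consults its learned rule in at most a fraction $e^{-cN^2}$ of the slots. A threshold of $CN^2$ restores cost $O(N)$. For queues in series we prove an all-or-nothing law. Outside a window of width $O(N\log N)$ around a critical threshold, either all guarded policies have the cost of back-pressure or the best one is optimal, up to exponentially small errors. We also determine the arrival rate at which this threshold changes from linear to quadratic.

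## 1 Introduction

A learned scheduler can be kept stable by handing control to a known stabilizing policy when the queues are long (Liu, Xie and Modiano, 2022; Wigmore, Shrader and Modiano, 2024). Wang, Zhang and Ying (2026) hand control to back-pressure (Tassiulas and Ephremides, 1992) when the total queue length exceeds $H$. They prove that the average cost is smooth in the policy parameters and that two zeroth-order algorithms find approximately stationary policies. Any improvement of these results is limited by the cost of the best guarded policy.

For a fixed network this limitation is known to be mild. Under drift and connectivity assumptions, Liu, Xie and Modiano (2022) obtain an optimality gap that decays exponentially in their threshold, but their bound does not say where the decay begins in a large network. It is also known that back-pressure by itself builds long queues on long routes (Bui, Srikant and Stolyar, 2009). For $N$ exponential servers in series, Stolyar (2011) proved that the queues stay bounded as $N\to\infty$ below load $1/4$ and diverge above it, and that the first queue has mean $\Omega(N)$ above load $1/2$. These results do not bound the cost of a guarded policy, which can try to avoid back-pressure altogether.

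This paper shows that the attempt fails unless $H$ is of order $N^2$. No scheduler can prevent an overflow caused by a run of failed services, which has probability $e^{-O(H)}$. After such an overflow, back-pressure drives the backlog *up* and keeps control for $e^{\Omega(N^2)}$ slots. We call this lock-in. The resulting lower bound holds for every parameterization and every learning algorithm, and we prove a matching upper bound. For queues in series, we show that lock-in ends abruptly and find the critical arrival rate for it.

We write $|q|=\sum_iq_i$, $[x]^+=\max\{x,0\}$, and $e_1$ for the first unit vector. A prime on a state denotes its value one slot later. The positive constants $c,C$ may change between occurrences and never depend on $N$ or $H$.

## 2 Problem Formulation

### 2.1 Narrow Multi-Class Networks

We use the slotted model of Wang, Zhang and Ying (2026) with unit holding costs. There are $N$ queues, partitioned into nonempty sets $\mathcal N_1,\dots,\mathcal N_M$, one per server. In each slot a server schedules at most one of its queues. Queue $i$ has an arrival variable $a_i\sim\mathrm{Ber}(\lambda_i)$ and a service variable $s_i\sim\mathrm{Ber}(\mu_i)$, all independent across queues and slots.

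Let $\tilde s_i=s_i$ if queue $i$ is scheduled and nonempty, and $\tilde s_i=0$ otherwise. When $\tilde s_i=1$, a job moves to the next queue $i^+$ on its route, or leaves if $i$ is last. Arriving and moving jobs become available in the next slot. We allow $\lambda_i=0$ as well as $\lambda_i>0$.

**Definition 1.** For an integer $k\ge2$, a network is *$k$-narrow* if its queues form at most $k$ disjoint routes, each server has at most $k$ queues, and $1/k\le\mu_i\le1-1/k$ for all $i$.

This includes the topology of the reentrant benchmarks of Wang, Zhang and Ying (2026), with any number of layers.

Let $\tilde\lambda_i$ be the sum of the arrival rates at or upstream of $i$. The load of server $m$ is $\varrho_m=\sum_{i\in\mathcal N_m}\tilde\lambda_i/\mu_i$, and we always assume $\varrho_m<1$. The slackness $\delta_c$ is the largest amount that can be added to every $\lambda_i$ while keeping all loads at most one. In a $k$-narrow network,
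$$\delta_c\ge\frac{1-\max_m\varrho_m}{k^2N}.\tag{1}$$

### 2.2 Back-Pressure Guarded Policies

Let $g_i=q_i-q_{i^+}$, with $q_{i^+}=0$ at the end of a route. Back-pressure chooses a schedule $u$ maximizing $\sum_i\mu_ig_i\mathbf 1\{q_i>0\}u_i$, with a fixed tie-breaking rule. In particular, it serves a nonempty queue only if $g_i\ge0$.

Let $\Pi_H$ contain **all** stationary randomized policies that use back-pressure when $|q|>H$ and serve some nonempty queue when $q\ne0$. Every parameterized class of Wang, Zhang and Ying (2026) is a subset of $\Pi_H$. Thresholds are nonnegative integers. The classes increase with $H$, and each contains back-pressure.

Under $\pi\in\Pi_H$, the empty state is reachable from every state. By Lemma 1 in Appendix A, the chain therefore has a unique stationary distribution $\nu^\pi$, and its average cost $J(\pi)=\mathbb E_{\nu^\pi}|q|$ is finite. Define
$$J_H^*=\inf_{\pi\in\Pi_H}J(\pi).$$
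Let $J_{\rm bp}$ be the cost of back-pressure and $J_{\rm opt}$ the optimal cost without a guard. Then $J_{\rm opt}\le J_H^*\le J_{\rm bp}$.

### 2.3 The Line

The *line* has $N\ge2$ queues in series, each with its own server of rate $\mu\in(0,1)$. Jobs arrive only at the first queue, at rate $\lambda\in(0,\mu)$. Ties are broken by idling, so back-pressure serves queue $i$ exactly when $q_i>q_{i+1}$. Here $\delta_c=(\mu-\lambda)/N$ and $J_{\rm opt}=N\lambda(1-\lambda)/(\mu-\lambda)$; see Appendix D.1. We set
$$r=\frac{\lambda(1-\mu)}{\mu(1-\lambda)}<1,\qquad \lambda_c=\frac{1-\sqrt{1-\mu}}2.$$

## 3 Main Results and Proof Roadmaps

### 3.1 Main Results

**Theorem 1 (Lock-in).** *For every $k$ there are $\varepsilon,c>0$ and $N_0$ with the following property. Consider a $k$-narrow network with $N\ge N_0$, all loads in $[1-\varepsilon,1)$, and any tie-breaking rule. For every $H\le cN^2$ and every $\pi\in\Pi_H$,*
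$$\nu^\pi\big(|q|\le cN^2\big)\le e^{-cN^2}.$$
*In particular, $J_H^*\ge cN^2/2$.*

The next theorem shows that the guard is responsible for this cost, and that the orders of both the cost and the threshold are tight.

**Theorem 2.** *Consider a $k$-narrow network with all loads at most $\bar\varrho<1$. The following hold with constants depending only on $k$ and $\bar\varrho$.*

*(a) Some stationary work-conserving policy $\pi_0$ satisfies $\mathbb E|q|\le CN$ and $\mathbb P(|q|>H)\le e^{CN-cH}$ for all $H$. These bounds hold in steady state and at every time after an empty start.*

*(b) We have $J_H^*\le CN^2$ for all $H$, and $J_H^*\le CN$ for $H\ge CN^2$.*

**Remark 1.** Take $H=\lfloor N^{3/2}\rfloor$ in networks covered by both theorems, and guard $\pi_0$ at $H$. With high probability, a simulation of length $e^{o(H)}$ from the empty state never triggers the guard, so it coincides with a simulation of a policy of cost $O(N)$. The true average cost is nevertheless $\Omega(N^2)$. Observing that a guard is never triggered is thus no evidence that its threshold is large enough.

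On the line, the passage between the two regimes is abrupt.

**Theorem 3 (All or nothing).** *Fix $\lambda$ and $\mu$. There is a constant $C$ such that each line has a critical threshold $H_c\le2J_{\rm bp}$ with the following properties.*

*(a) If $H<H_c$, then every $\pi\in\Pi_H$ satisfies*
$$\nu^\pi(|q|\le H)\le N^{CN}r^{H_c-H},\qquad |J(\pi)-J_{\rm bp}|\le N^{CN}r^{(H_c-H)/6}.$$

*(b) If $H\ge H_c$, then*
$$0\le J_H^*-J_{\rm opt}\le N^{CN}r^{(H-H_c)/6}.$$

**Theorem 4.** *Fix $\lambda$ and $\mu$ and let $N\to\infty$. If $\lambda>\lambda_c$, then $H_c$ and $J_{\rm bp}$ are both $\Theta(N^2)$. If $\lambda<\lambda_c$, then both are $\Theta(N)$.*

The critical load $\lambda_c/\mu$ lies between $1/4$ and $1/2$. Above it, $J_H^*$ falls from $J_{\rm bp}-o(1)$ to $J_{\rm opt}+o(1)$, a factor of order $N$, while $H$ changes by a relative amount $O(N^{-1}\log N)$. For $H\le H_c/2$, the costs of any two guarded policies differ by at most $e^{-cN^2}$ for large $N$, so training has essentially no effect. The case $\lambda<\lambda_c$ shows that Theorem 1 needs some lower bound on the load.

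### 3.2 Proof Roadmaps

#### 3.2.1 Proof Roadmap of Theorem 1

We construct a potential that *increases* under back-pressure until it is of order $N^2$. Below that level, most queues are shorter than $N$. If many servers see only small differences $g_i$, a constant fraction of them soon idle, and the total remaining work grows. If many see large differences, back-pressure evens out the queues, and a concave function of the queue lengths grows. A combination of the two functions has positive drift in both cases, whatever state the learned rule hands over. We then compare the probability of entering this regime with the time needed to leave it.

#### 3.2.2 Proof Roadmap of Theorem 2

The policy $\pi_0$ gives each queue a fixed share of its server. To guard it, we let back-pressure keep control after an overflow until the backlog is at most $4N/\delta_c=O(N^2)$. This takes polynomial expected time. When $H$ is a large multiple of $N^2$, another overflow from that level is exponentially unlikely.

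#### 3.2.3 Proof Roadmap of Theorem 3

On the line, the best guarded policy serves every nonempty queue whenever the guard allows it. Raising $H$ by $d$ multiplies its overflow probability by about $r^d$. A coupling shows that the recovery time grows by a factor of at most $d+1$. The share of time spent under back-pressure must therefore pass from almost one to almost zero in a short window. A second coupling turns this into a statement about costs.

#### 3.2.4 Proof Roadmap of Theorem 4

For $\lambda>\lambda_c$, we need back-pressure to have a small backlog with probability only $e^{-\Omega(N^2)}$. We bound the cumulative service counts by a convex piecewise linear function. Its corners rise at speed $\lambda_c$, which limits the output of the line for order $N^2$ slots. For $\lambda<\lambda_c$, we compare with a line that has unit buffers. The connection between back-pressure and the maximal current of the exclusion process, which is $\lambda_c$ in slotted time, is due to Stolyar (2011).

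## 4 Conclusions

In heavily loaded narrow networks, a back-pressure guard must be set at order $N^2$, although good policies hold only $O(N)$ jobs. Below that scale, no improvement in parameterization, evaluation or optimization avoids a loss of a factor $\Omega(N)$. Theorem 1 is asymptotic and its $\varepsilon$ is small, so it makes no claim about a particular small benchmark. We have not determined whether $H_c/N^2$ converges, or whether the all-or-nothing law extends to all narrow networks.

# Appendix

## A Preliminary Lemmas

We use the following standard fact (Meyn and Tweedie, 1993, Theorem 14.3.7). If $V,f\ge0$ and $\mathbb E[V(q')\mid q]\le V(q)-f(q)+b$, then the stationary mean of $f$ is at most $b$.

Part (a) below is the usual back-pressure drift bound. It appears in Wang, Zhang and Ying (2026) with $4N^2$ in place of $4N$.

**Lemma 1.** *The following hold in a $k$-narrow network.*

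*(a) A back-pressure step satisfies $\mathbb E\|q'\|_2^2-\|q\|_2^2\le-2\delta_c|q|+4N$. Hence $J_{\rm bp}\le2N/\delta_c$.*

*(b) Every $\pi\in\Pi_H$ satisfies $\mathbb E_{\nu^\pi}|q|^2\le(H+N+1/\delta_c)^C$.*

*Proof.* Each queue changes by at most $2$, so the drift is at most
$$2\langle\lambda,q\rangle-2\sum_i\mu_ig_i\mathbf 1\{q_i>0\}u_i+4N.$$
Let $\hat\lambda_i$ be the value of $\tilde\lambda_i$ after adding $\delta_c$ to every arrival rate. Scheduling $i$ with probability $\hat\lambda_i/\mu_i$ is feasible, and $g_i\le0$ when $q_i=0$. The sum maximized by back-pressure is therefore at least $\sum_i\hat\lambda_ig_i=\langle\lambda,q\rangle+\delta_c|q|$. This proves (a).

For (b), let $V=\|q\|_2$. Its increments are at most $2\sqrt N$ in absolute value. If $V\ge R:=H+13N/\delta_c$, back-pressure is used, and (a) bounds the drift of $V$ by $-\delta_c+2N/V$. The drift of $V^3$ is then at most
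$$-3\delta_cV^2+18NV+8N^{3/2}\le-\delta_cV^2.$$
If $V<R$, that drift is at most $(R+2\sqrt N)^3$. Thus $\delta_c\mathbb EV^2\le(R+2\sqrt N)^3+R^2$. Finally, $|q|^2\le NV^2$. ∎

Give the points of $\{1,2,\dots\}^2$ independent weights that equal $j\ge1$ with probability $\mu(1-\mu)^{j-1}$. Let $G(m,n)$ be the largest weight of an up-right path from $(1,1)$ to $(m,n)$. The next statement follows from Theorem 1.1 of Johansson (2000) by adding one to each weight.

**Lemma 2 (Johansson).** *We have $\mathbb EG(n,n)/n\to1/\lambda_c$. For every $\xi>0$ there are $c,C>0$ such that $\mathbb P(|G(n,n)-n/\lambda_c|>\xi n)\le Ce^{-cn}$ for all $n$.*

## B Proof of Theorem 1

Constants in this appendix depend only on $k$. Note that $N/k\le M\le N$, that $\sum_i\lambda_i\le k$, and that $\lambda_i\le1-1/k$. Set
$$D=3k^2(k+2),\qquad \tau=k^3(D+2)+1,\qquad p=k^{-4k\tau},$$
$$\eta=\frac{p}{9\tau(k+1)},\qquad \varepsilon=\frac\eta2,\qquad c_0=\frac1{18k^4}.$$
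Call a server *idle* if it is not serving a nonempty queue.

### B.1 Small differences cause idling

**Lemma 3.** *Suppose $g_i\le D$ for all $i\in\mathcal N_m$. Under back-pressure, server $m$ is idle in one of the next $\tau$ slots with probability at least $p$.*

*Proof.* Consider the event that, throughout these slots, $a_i=0$ and $s_i=1$ on $\mathcal N_m$, and $s_i=0$ at all neighbors of $\mathcal N_m$ on the routes that are outside $\mathcal N_m$. It prescribes at most $4k\tau$ variables, so its probability is at least $p$. On this event the server moves a job in every slot in which it is not idle.

Split $\mathcal N_m$ into maximal runs of consecutive queues. Give the $j$th queue of a run the weight $v_j=j(2k+1-j)$, and consider the weighted sum of $[g_i+2]^+$ over $\mathcal N_m$. Initially it is at most $2k^3(D+2)$.

A move at queue $i$ requires $g_i\ge0$. It lowers $g_i$ by $2$, or by $1$ if the job exits, and raises each neighboring difference by $1$. We have $v_0=0$, $v_{j-1}+v_{j+1}-2v_j=-2$, and $v_{j-1}-v_j\le-2$ for $1\le j\le k$. Hence each move lowers the sum by at least $2$. Nothing else raises it on our event, so there are fewer than $\tau$ moves. ∎

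### B.2 A potential with positive drift

Let $\omega_i$ be the sum of $1/\mu_j$ over $i$ and the queues downstream of it. Then $\omega_i\le k^2M$ and $\sum_i\lambda_i\omega_i=\sum_m\varrho_m$. Define
$$\Phi(q)=\frac1M\sum_i\omega_iq_i,\qquad \chi(x)=\sum_{y=0}^{x-1}\Big[1-\frac yN\Big]^+,\qquad \Psi(q)=\Phi(q)+\eta\sum_i\chi(q_i).$$
These functions satisfy
$$0\le\Phi(q)\le\Psi(q)\le(k^2+1)|q|.\tag{2}$$

**Lemma 4.** *Under back-pressure, $\Psi$ falls by at most $2k$ per slot. Moreover, there is $\kappa>0$ such that, for each $q$ with $\Psi(q)\le c_0N^2$, some $t\in\{1,\tau\}$ satisfies*
$$\mathbb E_q\,e^{-\kappa\Psi(q(t))}\le e^{-\kappa\Psi(q)}.$$

*Proof.* Each busy server lowers $\Phi$ by $1/M$ in expectation and by at most $k/M$ surely. Hence
$$\mathbb E\,\Phi(q')-\Phi(q)\ge\frac{\#\{\text{idle servers}\}}M-\varepsilon.\tag{3}$$
Write $\bar x=\min\{x,N\}$. The function $\chi$ is nondecreasing, and for $z\in\{-1,0,1\}$ with $x+z\ge0$,
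$$\chi(x+z)-\chi(x)\ge z(1-\bar x/N)-1/N.$$
Apply this to the changes caused by services and sum over the queues. At most $k$ jobs exit in a slot, so
$$\Psi(q')-\Psi(q)\ \ge\ \zeta:=\Phi(q')-\Phi(q)+\eta\Big(\frac1N\sum_i\tilde s_i\min\{\bar q_i-\bar q_{i^+},D\}-k-1\Big).\tag{4}$$
Under back-pressure every term of the last sum is nonnegative. Thus $-2k\le\zeta\le C(1+\sum_ia_i)$, which proves the first claim.

Suppose $n$ queues have length at least $N$. At least $n/k$ of them lie on one route, so $\Phi\ge n^2/(2k^2)$. If $\Psi\le c_0N^2$, this gives $n\le N/(3k)\le M/3$. One of the following cases therefore holds.

*Case 1: at least $M/3$ servers have all queues shorter than $N$ and some $g_i>D$.* Each of them serves a queue with $\mu_ig_i\ge D/k$. That queue satisfies $\mu_i\min\{\bar q_i-\bar q_{i^+},D\}\ge D/k$. Take $t=1$. By (3) and (4),
$$\mathbb E\zeta\ge-\varepsilon+\eta\Big(\frac D{3k^2}-k-1\Big)=\frac\eta2.$$

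*Case 2: at least $M/3$ servers have all $g_i\le D$.* Take $t=\tau$. By Lemma 3, the sum of $\zeta$ over these slots has mean at least
$$p/3-\tau\varepsilon-\tau\eta(k+1)\ge p/9\ge\eta/2.$$

In either case, the sum $Y$ of $\zeta$ over $t$ slots has $\mathbb EY\ge\eta/2$. Since $\sum_i\lambda_i\le k$, it also has $\mathbb E[Y^2e^{|Y|}]\le C$. For a small constant $\kappa$, we get $\mathbb Ee^{-\kappa Y}\le1-\kappa\eta/2+C\kappa^2\le1$. ∎

### B.3 Completing the proof

Let $L=c_1N^2$, where $0<c_1\le c_0/4$ will be chosen below, and suppose $H\le L/(k^2+1)$. By (2), every $\pi\in\Pi_H$ uses back-pressure whenever $\Psi>L$. Put
$$t_0=\lceil64k^3L\rceil,\qquad t_1=\lceil e^{\kappa c_0N^2/2}\rceil.$$

**Staying above $L$.** We use an exponential supermartingale, as in Hajek (1982). Start back-pressure with $\Psi\ge2L$. Divide time into blocks whose lengths are given by Lemma 4, using length one when $\Psi>c_0N^2$. The values $U_n$ of $e^{-\kappa\Psi}$ at the block ends satisfy
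$$\mathbb E[U_{n+1}\mid\text{past}]\le U_n+e^{2k\kappa-\kappa c_0N^2}.$$
By optional stopping, the probability that $\Psi\le L+2k\tau$ at one of the first $t_1$ block ends is at most
$$e^{\kappa(L+2k\tau)}\Big(e^{-2\kappa L}+t_1e^{2k\kappa-\kappa c_0N^2}\Big).$$
This is at most $1/2$ for large $N$. So, with probability at least $1/2$, we have $\Psi>L$ for $t_1$ slots. The same holds under $\pi$, which agrees with back-pressure until $\Psi\le L$.

**Reaching $2L$.** Let $\mathcal F=\{i:\omega_i\ge M/(4k)\}$. It consists of an initial segment, possibly empty, of each route. We have $\sum_i\lambda_i\omega_i\ge M/2$, and queues outside $\mathcal F$ contribute at most $M/4$. Thus $\sum_{i\in\mathcal F}\lambda_i\ge1/(4k^2)$.

With probability at least $k^{-kt_0}$, the last queue of each segment has $s_i=0$ for $t_0$ slots. Independently, at least $t_0/(8k^2)$ jobs arrive in $\mathcal F$ with probability at least $1/2$, for large $N$. On both events no job leaves $\mathcal F$, so afterward $\Psi\ge t_0/(32k^3)\ge2L$. This holds from every state and under every policy.

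**The stationary bound.** Run $\pi$ in steady state. Let $E_t$ be the event that $\Psi\le L$ at time $t$ and $\Psi>L$ throughout $[t+t_0,t+t_0+t_1]$. The two steps above give
$$\mathbb P(E_t)\ge\tfrac14k^{-kt_0}\,\nu^\pi(\Psi\le L).$$
If two of $E_1,\dots,E_{t_1}$ occur, their indices differ by less than $t_0$. Hence at most $t_0$ of them occur, and taking expectations yields
$$\nu^\pi(\Psi\le L)\le4t_0k^{kt_0}/t_1.$$
For a small enough $c_1$, this is $e^{-\Omega(N^2)}$. The theorem follows from (2). ∎

## C Proof of Theorem 2

**Part (a).** Under $\pi_0$, server $m$ picks $i\in\mathcal N_m$ with probability $\tilde\lambda_i/\mu_i+(1-\varrho_m)/|\mathcal N_m|$. If that queue is empty, it serves its first nonempty queue, if there is one. Let $\xi_i$ indicate that $i$ is picked and $s_i=1$. Then $\mathbb E\xi_i\ge\tilde\lambda_i+\delta$, where $\delta=(1-\bar\varrho)/k^2$.

Number the queues of a route $1,2,\dots$. Put $S_j=q_1+\dots+q_j$, $S_0=0$ and $A_j=a_1+\dots+a_j$. Considering $q_j>0$ and $q_j=0$ separately gives
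$$S_j'\le\max\{S_j-\xi_j,\ S_{j-1}\}+A_j.$$
Since $\mathbb EA_j=\tilde\lambda_j\le1$, a small constant $\alpha>0$ satisfies $\mathbb Ee^{\alpha A_j}\le2$ and
$$\mathbb Ee^{\alpha(A_j-\xi_j)}\le\exp\big(2\cosh\alpha-2-\delta(1-e^{-\alpha})\big)=:1-2\gamma<1.$$
Let $W=\sum_{\text{routes}}\sum_{j\ge1}(\gamma/2)^je^{\alpha S_j}$. Bounding the exponential of a maximum by the sum of the exponentials, we obtain
$$\mathbb EW(q')\le(1-\gamma)W(q)+k\gamma.\tag{5}$$
Some route holds at least $|q|/k$ jobs, so
$$(\gamma/2)^Ne^{\alpha|q|/k}\le W(q)\le ke^{\alpha|q|}.\tag{6}$$
By (5), $\mathbb EW\le k$ in steady state and at all times after an empty start. Markov's inequality and (6) give the tail bound. They also give the mean bound, since (6) implies $|q|\le C(N+W)$.

**Part (b).** The first claim follows from (1) and Lemma 1. For the second, let $b=4N/\delta_c=O(N^2)$. Choose $H=\lceil CN^2\rceil>b$ so large that
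$$w_+:=(\gamma/2)^Ne^{\alpha H/k}\ge\max\{2w_-,\,e^{N^2}\},\qquad\text{where } w_-:=ke^{\alpha b}.$$
Since $\Pi_H$ increases with $H$, it suffices to treat this threshold.

Consider a controller with two modes. Mode 1 uses $\pi_0$ and ends as soon as $|q|>H$. Mode 2 uses back-pressure and ends as soon as $|q|\le b$. By Lemma 1, $\|q\|_2^2$ has drift at most $-\delta_c|q|$ in mode 2. Each period in that mode therefore has expected length and expected total cost at most $(H+N)^2/\delta_c$. Mode 1 has finitely many states, so the chain of states and modes has a stationary distribution.

In steady state, switches in the two directions have a common rate $\rho$. Put $\overline W=\mathbb E[W;\text{mode 1}]$. Mode 1 is left with $W\ge w_+$ and entered with $W\le w_-$, so (5) gives
$$\overline W\le(1-\gamma)\overline W+k\gamma-\rho(w_+-w_-).$$
Hence $\overline W\le k$ and $\rho\le2ke^{-N^2}$. The average cost is at most
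$$C(N+k)+\rho(H+N)^2/\delta_c=O(N).$$

Finally, we remove the modes by the usual occupation-measure argument. Let $\pi(\cdot\mid q)$ be the stationary conditional law of the action given $q$, and use back-pressure at states of probability zero. Then $\pi\in\Pi_H$, and the marginal law of $q$ is invariant under $\pi$. Thus $\pi$ has the same cost. ∎

## D Proof of Theorem 3

From now on the network is the line, and constants depend on $\lambda$ and $\mu$. Let $\sigma_\infty$ serve every nonempty queue. Let $\sigma_H\in\Pi_H$ be its guarded version.

### D.1 Comparison of policies

Put $S_j(x)=x_1+\dots+x_j$. Write $x\preceq y$ if $S_j(x)\le S_j(y)$ for all $j$. Note that $x\preceq|x|e_1$.

**Lemma 5.** *Let $x\preceq y+de_1$ with an integer $d\ge0$, and drive both systems by the same service variables. Suppose that either $x$ serves every nonempty queue, or $x$ uses back-pressure and $y$ serves only queues that back-pressure would serve at $y$. If the arrivals are $a^x$ and $a^y$, then*
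$$x'\preceq y'+(d+a^x-a^y)e_1.$$

*Proof.* We have $S_j'=S_j+a-\tilde s_j$. The claim can fail at $j$ only if $S_j(x)=S_j(y)+d$ and a job completes at $j$ in $y$ but not in $x$. This equality and the neighboring inequalities give $x_j\ge y_j$ and $x_{j+1}\le y_{j+1}$, where $x_{N+1}=y_{N+1}=0$. Under either hypothesis, $x$ then serves queue $j$ whenever $y$ does. ∎

With common arrivals, the relation $x\preceq y+de_1$ therefore persists in each of these cases:

- $x$ follows $\sigma_\infty$ and $y$ follows any policy;
- both follow back-pressure;
- $x$ follows $\sigma_{H'}$ and $y$ follows some $\pi\in\Pi_H$, where $H'\ge H+d$.

The last case holds because $|x|>H'$ implies $|y|>H$. Taking $d=0$ shows that $\sigma_\infty$ is optimal, that $J_H^*=J(\sigma_H)$, and that
$$\nu^\pi(|q|\le H)\le f_H:=\nu^{\sigma_H}(|q|\le H)\qquad\text{for all }\pi\in\Pi_H.\tag{7}$$
Define
$$H_c=\min\{H:f_H\ge1/2\}.$$
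Markov's inequality gives $1-f_H\le J_{\rm bp}/(H+1)$. Hence $H_c\le2J_{\rm bp}\le CN^2$.

Under $\sigma_\infty$, the stationary queue lengths are independent (Hsu and Burke, 1976), with law
$$\nu_1(0)=1-\frac\lambda\mu,\qquad \nu_1(n)=\frac{\nu_1(0)\,r^n}{1-\mu}\quad(n\ge1).\tag{8}$$
Indeed, if the length and input of a queue have law $\nu_1\otimes\mathrm{Ber}(\lambda)$, substitution shows that its next length and output do too. Apply this successively along the line. The mean of $\nu_1$ is $\lambda(1-\lambda)/(\mu-\lambda)$.

### D.2 Overflow and recovery

A *cycle* runs from a visit to the empty state up to the next visit. Under $\sigma_H$, define:

- $Z_H$, the mean length of a cycle;
- $I_H$, the mean number of slots with $|q|\le H$ in a cycle;
- $p_H$, the probability that $|q|$ exceeds $H$ in a cycle;
- $T_H$, the mean time to empty from $(H+1)e_1$.

Then $f_H=I_H/Z_H$ and $Z_H\ge Z_\infty=(1-\lambda/\mu)^{-N}$. We write $K_H$ for a bound of the form $(H+N)^{CN}$, where $C$ may change.

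**Lemma 6.** *For all integers $H,d\ge0$:*

*(a) $p_H\le K_Hr^H$;*

*(b) $Z_H\ge\lambda(1-r)r^HT_H$;*

*(c) $T_{H+d}\le(d+1)T_H$;*

*(d) $I_H\le K_H$.*

*Proof.* (a) The policies $\sigma_H$ and $\sigma_\infty$ agree until the first overflow, at which $|q|=H+1$. There are at most $(H+2)^N$ such states. By (8), a cycle of $\sigma_\infty$ visits each of them at most $(1-\mu)^{-N}r^{H+1}$ times in expectation.

(b) Under any policy, $q_1$ dominates a single queue that is always served. By the gambler's ruin formula, that queue reaches $H+1$ before returning to zero with probability
$$\frac{\lambda(1-r)r^H}{1-r^{H+1}}\ge\lambda(1-r)r^H.\tag{9}$$
At that time the cycle has not ended and $q\succeq(H+1)e_1$. By Lemma 5, its mean remaining length is at least $T_H$.

(c) Let $x\preceq je_1$, with $j\le H+1+d$, follow $\sigma_{H+d}$. Let $y$ start at $(H+1)e_1$ and follow $\sigma_H$. The relation $x\preceq y+[j-H-1]^+e_1$ persists. When $y$ empties, which takes mean time $T_H$, we have $x\preceq[j-H-1]^+e_1$. Starting from $j=H+1+d$, at most $d+1$ repetitions empty $x$.

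(d) We first show that, from any state with $|q|\le H$, the policy $\sigma_\infty$ empties the line before an overflow with probability at least $1/K_H$. By (a), there is an integer $\Delta$ with $N\le\Delta\le CN\log(H+N)$ such that
$$p_H\le\tfrac12\lambda(1-r)r^{H-\Delta}.$$
Suppose $H>\Delta$. By (9), a cycle reaches a state $\succeq(H-\Delta)e_1$ with probability at least $\lambda(1-r)r^{H-\Delta}$. By Lemma 5, the probability of an overflow before emptying is therefore at most $1/2$ from $(H-\Delta)e_1$. The same holds from every state with $|q|\le[H-\Delta]^+$.

Next suppose there are no arrivals. Starting from $He_1$, the $n$th departure time has the law of $G(n,N)$, by the usual recursion for queues in series (Glynn and Whitt, 1991). For $n\le\Delta$, its mean is at most $\mathbb EG(\Delta,\Delta)\le C\Delta$. By Markov's inequality and Lemma 5, any state with $|q|\le H$ reaches $|q|\le[H-\Delta]^+$ within $C\Delta$ slots with probability at least $1/2$. These slots contain no arrival with probability $(1-\lambda)^{C\Delta}\ge1/K_H$. This proves the claim.

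Under $\sigma_\infty$, the mean emptying time from $e_1$ is at most $Z_\infty/\lambda$. The repetition argument in (c) then bounds the mean emptying time from $q$ by $|q|Z_\infty/\lambda$. So each stay in $\{|q|\le H\}$ during a cycle of $\sigma_H$ has mean length at most $(H+1)Z_\infty/\lambda$. Each stay after the first ends the cycle with conditional probability at least $1/K_H$. Summing over the stays proves (d). ∎

Parts (b) and (d) give
$$f_HT_H\le K_Hr^{-H}.\tag{10}$$
Let $o_H=p_HT_H$. The state at the first overflow is $\preceq(H+1)e_1$, so $o_H$ bounds the mean number of slots in a cycle from that overflow onward. In particular, $1-f_H\le o_H$. Combining (10) with parts (a) and (c) yields the main inequality:
$$f_H\,o_{H+d}\le K_{H+d}\,r^d.\tag{11}$$

### D.3 Thresholds above $H_c$

Let $H=H_c+d$. Since $f_{H_c}\ge1/2$, (11) gives $o_H\le K_Hr^d$.

Split the cost of a cycle at its first overflow, if there is one. The earlier part is at most the cost of the coupled cycle of $\sigma_\infty$. Its mean is therefore at most $Z_\infty J_{\rm opt}\le Z_HJ_{\rm opt}$. Apply Cauchy–Schwarz to the later part and divide by $Z_H\ge1$. With Lemma 1(b), this gives
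$$J_H^*-J_{\rm opt}\le\big(o_H\,\mathbb E_{\nu^{\sigma_H}}|q|^2\big)^{1/2}\le K_Hr^{d/2}.$$
Since $H_c\le CN^2$, we have $\sup_{d\ge0}K_{H_c+d}\,r^{d/3}\le N^{CN}$. This proves part (b).

### D.4 Thresholds below $H_c$

Let $H<H_c$. Since $o_{H_c-1}\ge1-f_{H_c-1}>1/2$, (11) gives
$$f_H\le N^{CN}r^{H_c-H}.\tag{12}$$
Together with (7), this is the first claim of part (a). For the second, we need back-pressure to forget its initial backlog.

**Lemma 7.** *Under back-pressure, for all states $z$ and all $n,t\ge1$,*
$$0\le\mathbb P_z(|q(t)|\ge n)-\mathbb P_0(|q(t)|\ge n)\le C|z|/\sqrt t.$$

*Proof.* The first inequality follows from Lemma 5. For the second, start $x$ at $z$ and $y$ at $0$, with common service variables. Let $d(t)$ be $|z|$ plus the number of arrivals to $x$ minus the number of arrivals to $y$. Use independent arrivals until $d(t)=0$, and common arrivals afterward.

By Lemma 5, $|x(t)|\le|y(t)|+d(t)$. Until it is absorbed, $d(t)$ is a lazy symmetric simple random walk. The reflection principle gives $\mathbb P(d(t)>0)\le C|z|/\sqrt t$. ∎

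Start $\pi\in\Pi_H$ and back-pressure from the same sample of $\nu^\pi$, with common randomness. They agree for $t$ slots except with probability at most $tf_H$. By Lemma 7,
$$\big|\nu^\pi(|q|\ge n)-\mathbb P_0^{\rm bp}(|q(t)|\ge n)\big|\le tf_H+CJ(\pi)/\sqrt t.$$
This also applies when $\pi$ is back-pressure. By Lemma 1(b), both policies have stationary second moment at most $N^C$. Taking $t=\lceil f_H^{-2/3}\rceil$ and summing over $n$ gives
$$|J(\pi)-J_{\rm bp}|\le N^C\sum_{n\ge1}\min\{f_H^{1/3},\,n^{-2}\}\le2N^Cf_H^{1/6}.$$
Now (12) completes the proof. ∎

## E Proof of Theorem 4

### E.1 A lower-tail estimate

**Lemma 8.** *If $\lambda>\lambda_c$, there is $c>0$ such that $\nu^{\rm bp}(|q|\le cN^2)\le e^{-cN^2}$ for all large $N$.*

*Proof.* By Lemma 5, it suffices to prove the bound at one time $t$ after an empty start. Let $\xi=(\lambda-\lambda_c)/4$.

**Height function.** For $0\le x<N$, let $h_t(x)$ count the completions at server $N-x$ in the first $t$ slots. Let $h_t(N)$ count the arrivals, and set $h_t(-1)=h_t(0)$. Then $|q(t)|=h_t(N)-h_t(0)$. For $0\le x<N$, the height $h(x)$ rises by one exactly when its service variable is one and
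$$h(x-1)+h(x+1)>2h(x).\tag{13}$$
This rule preserves the pointwise order of integer functions. Indeed, where two ordered functions agree, (13) for the lower one implies (13) for the upper one.

**One corner.** Run the rule on $\mathbb Z$ from $h(y)=[y]^+$ for $T$ slots, and let $X\le T$ be the final height at $0$. Only sites with $|y|<T$ can change. All slopes stay in $\{0,1\}$, so no site rises by more than $X$.

This is the corner growth model of Rost (1981), in slotted time. Identify the cell $(a,b)$ with rise number $\min\{a,b\}$ at site $a-b$. It occurs an independent geometric time after the cells $(a-1,b)$ and $(a,b-1)$ have both occurred, where cells with a zero coordinate are ignored. Thus $\mathbb P(X\ge n)=\mathbb P(G(n,n)\le T)$, and $X/T\to\lambda_c$ in probability by Lemma 2.

Fix $A\ge1$ with $e^{A\xi}\ge12$. By bounded convergence, we can then fix $T$ such that
$$\mathbb Ee^{AX/T}\le2e^{A\lambda_c}.\tag{14}$$

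**A barrier with many corners.** Let $m=\lfloor N/(5T)\rfloor-1$. Call a vector $\beta=(\beta_0,\dots,\beta_m)$ of nonnegative integers *admissible* if $|\beta_j-\beta_{j-1}|\le T$ for all $j$. Define
$$\phi_\beta(x)=\max_{0\le j\le m}\Big\{jx-\frac{5Tj(j+1)}2+\beta_j\Big\}.$$
Its slope changes from $j-1$ to $j$ at the integer $x_j=5Tj+\beta_{j-1}-\beta_j$. These corners lie in $[4T,N-4T]$ and are at least $3T$ apart. Also, $\phi_\beta(0)=\beta_0$ and $\phi_\beta(N)\ge mN/2$.

Run the rule from $\phi_\beta$ for $T$ slots, holding the value at $N$ fixed. The corners do not interact, and (13) is unchanged by adding an affine function. Each corner therefore evolves as the single corner above. Let $X_j$ be the rise at $x_j$. Put $X_0=X_{m+1}=0$ and $Y_j=\max\{X_j,X_{j+1}\}$.

Raising the $j$th affine piece by $Y_j$, for every $j$, gives a function above the evolved one. The evolved function is therefore at most $\phi_{\beta'}$, where
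$$\beta_j'=\max_l\{\beta_l+Y_l-T|j-l|\}.$$
The vector $\beta'$ is admissible. Since $\sum_{l\in\mathbb Z}e^{-A|l|}\le3$, (14) gives
$$\mathbb E\sum_je^{A\beta'_j/T}\le3\sum_le^{A\beta_l/T}\,\mathbb Ee^{AY_l/T}\le e^{A(\lambda_c+\xi)}\sum_le^{A\beta_l/T}.\tag{15}$$

**Iteration.** Start from $\beta=0$ and repeat this construction for $n=\lfloor mN/(2T)\rfloor$ blocks, using the service variables of the line. Put $t=nT=\Theta(N^2)$. There are at most $t\le mN/2$ arrivals, so the barrier stays above $h$ at $x=N$. By monotonicity it stays above $h$ everywhere. Iterating (15) and applying Markov's inequality gives
$$\mathbb P\big(h_t(0)>(\lambda_c+2\xi)t\big)\le Ne^{-A\xi n}.$$
By Hoeffding's inequality, $h_t(N)>(\lambda_c+3\xi)t$ except with probability $e^{-2\xi^2t}$. Outside these two events, $|q(t)|>\xi t$. ∎

### E.2 The case $\lambda>\lambda_c$

Let $\ell_H=\nu^{\rm bp}(|q|\le H)$. Under stationary back-pressure, excursions above $H$ begin at rate at most $\ell_H$. Each begins at a state $\preceq(H+1)e_1$ and follows $\sigma_H$ while it lasts, so its mean length is at most $T_H$. Hence $1-\ell_H\le\ell_HT_H$, and (10) gives
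$$f_H\le K_Hr^{-H}\frac{\ell_H}{1-\ell_H}.$$
By Lemma 8, the right side is less than $1/2$ for all $H\le c'N^2$, if $c'$ is small and $N$ is large. Therefore $c'N^2\le H_c\le2J_{\rm bp}\le CN^2$.

### E.3 The case $\lambda<\lambda_c$

The upper bound here is a slotted counterpart of the subcritical result of Stolyar (2011). Consider the policy that serves a nonempty queue $i$ exactly when $q_{i+1}=0$, started empty. By Lemma 5, its backlog dominates that of back-pressure. Each of its queues $2,\dots,N$ holds at most one job.

Let $\theta_n$ be the time at which job $n$ joins the first queue, and let $D(n,i)$ be the time at which it leaves queue $i$. Then $D(n,0)=\theta_n$ and
$$D(n,i)=\max\{D(n,i-1),\,D(n-1,i+1)\}+w_{n,i}.$$
The service times $w_{n,i}$ are independent and geometric with parameter $\mu$. The second term of the maximum is omitted if $n=1$ or $i=N$.

The map $(n,i)\mapsto(n,n+i)$ turns the paths of this recursion into up-right paths. Unrolling the recursion therefore gives
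$$D(n,1)-\theta_n\le\max_{1\le l\le n}\big\{G_l-(\theta_n-\theta_{n-l+1})\big\},$$
where each $G_l$ has the law of $G(l,l)$. Interarrival times are geometric with mean $1/\lambda>1/\lambda_c$. By Lemma 2 and a Chernoff bound, the $l$th term is positive with probability at most $Ce^{-cl}$. Since $\mathbb EG_l^2\le Cl^4$, Cauchy–Schwarz and summation over $l$ give $\mathbb E[D(n,1)-\theta_n]\le C$, uniformly in $n$ and $N$.

At most $t$ jobs arrive in $t$ slots, so the time average of $\mathbb Eq_1$ is at most $C$. Hence $J_{\rm bp}\le N+C$ and $H_c\le2J_{\rm bp}=O(N)$.

Conversely, $J_{\rm bp}\ge J_{\rm opt}=\Theta(N)$. By Lemma 5, (8) and the law of large numbers,
$$f_H\le\nu^{\sigma_\infty}(|q|\le H)<1/2$$
for all $H\le J_{\rm opt}/2$ and large $N$. Thus $H_c=\Omega(N)$. ∎
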